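# On the Size of the Complement of a Convex Boolean Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A DNF is $d$-separated if any two of its terms conflict in at least $d$ variables. For $d=1$ these are the orthogonal DNFs, and for $d=k+1\ge 3$ they are the prime DNFs of $k$-convex functions. We ask how many terms are needed to represent the complement of a $d$-separated DNF with $n$ variables and $m$ terms. Let $r=\sqrt{n/d}$. We show that the logarithm of the worst-case answer is
$$\Theta\big(\log n+\min\{n,\ r\log(1+m/r)\}\big)$$
for every feasible $m$ outside the window $r<m<r\log^3 r$. Inside this window our bounds differ by a factor $O(\log\log 2r)$. A greedy decision tree attains the upper bound. In particular, complementing an orthogonal DNF with $n$ terms takes $n^{\Theta(\sqrt n)}$ terms in the worst case, and the complements of $k$-convex functions have size polynomial in $n$ and $m$ if and only if $k=\Omega(n)$. For $d=\lceil\delta n\rceil$ with fixed $0<\delta<1/2$, the best exponent of $m$ in such a polynomial is exactly $-1/\log_2(1-\sqrt{\delta/2})$.

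# 1 Introduction

In logical analysis of data, positive observations are explained by a disjunction of terms, and so are negative ones. Ekin, Hammer and Kogan [4] studied explanations given by $k$-convex functions, whose true points form subcubes at mutual distance greater than $k$. They showed that the false points of an orthogonal DNF can be listed in time polynomial in their number and in the length of the DNF [4, Proposition 2.5]. They then used this to list the points that a convex theory leaves unclassified [4, Section 5].

Their procedure returns a decision tree, and therefore describes the false points as a union of subcubes. This tree can have $2^n$ leaves even when the DNF is a single literal. We study how far the description can be compressed by any method that outputs subcubes, and how much convexity helps.

For unrestricted DNFs of polynomial size, the complement needs $2^{n-\Theta(n/\log n)}$ terms in the worst case [8]. For orthogonal DNFs, the sink function (see [2]) gives the lower bound $2^{\Omega(\sqrt n)}$. Orthogonal DNFs have also been studied, under the name *unambiguous*, with degree in place of size. The gap in degree between such a DNF and its complement is at most quadratic. It was shown to be superlinear in [5], nearly quadratic in [1], and quadratic in [9]. The usual conversion of degree gaps into size gaps gives lower bounds no larger than $m^{O(\log m)}$. Such bounds can match ours only when $\log m$ has order at least $\sqrt n$, and for $d=1$ we claim no novelty at that end of the range. We know of no earlier matching bounds for orthogonal DNFs of polynomial size, and of no earlier study of the dependence on $d$.

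We show that the cost of complementation is governed by $r=\sqrt{n/d}$. Section 3 constructs a decision tree with $O(nm^\gamma)$ leaves, where $\gamma$ is an explicit function of $d/n$ of order $r$. Section 4 shows that $\gamma$ is the exact exponent when $d/n$ tends to a constant in $(0,1/2)$.

The random examples of Section 4 require $d$ to be much larger than $\log m$, so they say nothing about orthogonal DNFs or about fixed $k$. Our main construction, in Section 5, removes this restriction at the price of a constant factor in the exponent. It gives the estimate stated in the abstract (Theorem 5.4).

Several ingredients are borrowed. The choice of the branching variable rests on the Plotkin-type double counting of [4, Lemma 6.6]. The sampling argument is the usual one for independent families [7]. The device of dividing the variables into rows, and forcing a conflict at the first exceptional position of an ordering attached to each pair of rows, is adapted from [9] (recalled here from memory; no proof below depends on that paper). What is added in Section 5 is a choice of these orderings with an expansion property, under which a small random sample of the terms remains hard to complement.

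# 2 Basic Concepts

## 2.1 Boolean functions

A *term* is a conjunction of literals on distinct variables, and its *degree* is the number of these literals. The empty term is the constant 1. A term *covers* the points at which it equals 1. It is an *implicant* of $f$ if it covers only true points of $f$.

Two terms *conflict* in $x_i$ if one contains $x_i$ and the other contains $\bar x_i$. They are *compatible* if they have no conflict, that is, if they cover a common point. Thus a term is an implicant of the complement of a DNF $\Phi$ exactly when it conflicts with every term of $\Phi$.

We write $\log$ for $\log_2$ and $[g]$ for $\{1,\dots,g\}$. Implied constants are absolute, unless a parameter is declared to be fixed.

## 2.2 Separated DNFs

**Definition 2.1** *A DNF is* $d$-separated *if any two of its terms conflict in at least $d$ variables.*

For $k\ge2$, a function is *$k$-convex* if every shortest path between two true points at Hamming distance at most $k$ consists of true points. This holds if and only if its prime implicants form a $(k+1)$-separated DNF ([3]; see [4, Proposition 3.4]). Conversely, a $(k+1)$-separated DNF admits neither consensus nor absorption, so its terms are all the prime implicants of its function. Statements about $(k+1)$-separated DNFs with $m$ terms are therefore statements about $k$-convex functions with $m$ prime implicants.

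Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$. Choosing one point from each term shows that a $d$-separated DNF has at most $A(n,d)$ terms. We call $m$ *feasible* if $1\le m\le A(n,d)$.

**Definition 2.2** *$N(n,d,m)$ is the least number such that the complement of every $d$-separated DNF in $n$ variables with at most $m$ terms has a DNF with at most $N(n,d,m)$ terms. Similarly, $D(n,d,m)$ is the least number such that every such DNF has a decision tree with at most $D(n,d,m)$ leaves.*

The 0-leaves of a tree give a DNF of the complement, so $N\le D\le 2^n$. Throughout, $n\ge2$, $1\le d\le n$, $m\ge1$, and $r=\sqrt{n/d}$.

**Lemma 2.3** *If $q$ is a positive integer with $n\ge qn_0$ and $d\le qd_0$, then $N(n,d,m)\ge N(n_0,d_0,m)$.*

**Proof.** In a $d_0$-separated DNF, replace each variable by $q$ copies and each literal by the conjunction of its copies. Add unused variables to reach $n$. The result is $d$-separated. Given a DNF of its complement, identify the copies and set the unused variables to 0. This yields a DNF of the original complement with no more terms. □

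**Lemma 2.4**

1. *$N(n,d,m)\ge n$.*
2. *If $m$ is feasible, then $N(n,d,m)\ge m/(2n)$.*
3. *If $m\le r$, then $N(n,d,m)\ge2^{m-2}$.*

**Proof.** No implicant of the complement of $x_1\cdots x_n$ covers two of the $n$ points having exactly one zero. This proves the first statement.

The subsets of a code of size $m$ and distance at least $d$ give $2^m$ different functions with $d$-separated DNFs. At most $(3^n+1)^N\le4^{nN}$ functions have a DNF with at most $N$ terms. This proves the second statement.

For the third we may assume $m\ge3$, and we use the sink function. Let $\binom m2$ variables orient the edges of the complete graph on $[m]$. Let the term $T_v$ say that all edges at $v$ point to $v$. These $m$ terms conflict pairwise, and the false points have density $1-m2^{1-m}\ge1/4$. Each literal conflicts with just one term, so each implicant of the complement has degree at least $m$. Hence $2^{m-2}$ implicants are needed. Now apply Lemma 2.3 with $q=d$. □

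Both of our main lower bounds use the following observation.

**Lemma 2.5** *Let $R$ be a random term in $n$ variables, and let $\Phi$ be the disjunction of $m$ independent copies of $R$. Let $\mathcal C$ be a family of terms of degree at most $t$, each compatible with $R$ with probability at least $\rho$. Then the probability that $\mathcal C$ contains an implicant of the complement of $\Phi$ is at most $(2n+1)^te^{-\rho m}$.*

**Proof.** The family has at most $(2n+1)^t$ members. Each conflicts with all $m$ copies with probability at most $(1-\rho)^m$. □

# 3 Decision Trees of Convex Functions

Put
$$s=\min\Big\{\frac12,\sqrt{\frac d{2n}}\Big\},\qquad \gamma=\frac{-1}{\log(1-s)}\ \ge 1 .$$
Since $s\le-\ln(1-s)\le(2\ln2)s$ and $\sqrt2\,r\le1/s\le2r$, we have
$$r/\sqrt2\le\gamma\le2r. \tag{1}$$

**Lemma 3.1** *If $a,b\in[0,1]$ and $ab\ge s^2$, then $(1-a)^\gamma+(1-b)^\gamma\le1$.*

**Proof.** Let $\beta=1/\gamma$ and $G(u)=(1-u^\beta)(1-(1-u)^\beta)$. We first show that $G(u)\le G(1/2)=s^2$ on $[0,1]$. This is clear for $\beta=1$, so let $\beta<1$. With $\varphi(u)=u^{1-\beta}-u$, which is positive on $(0,1)$, we have
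$$\frac{G'(u)}{G(u)}=\frac\beta{\varphi(1-u)}-\frac\beta{\varphi(u)}.$$
The function $\varphi(u)-\varphi(1-u)$ vanishes at $0$ and at $1/2$. Between these points its second derivative,
$$-\beta(1-\beta)\big(u^{-1-\beta}-(1-u)^{-1-\beta}\big),$$
is negative, so the function is nonnegative there. Hence $G$ is nondecreasing on $[0,1/2]$, and the claim follows from $G(u)=G(1-u)$.

Now let $u=(1-a)^\gamma$, so that $a=1-u^\beta>0$. If $(1-b)^\gamma>1-u$, then $b<1-(1-u)^\beta$. This gives $ab<G(u)\le s^2$, a contradiction. □

**Theorem 3.2** *We have $D(n,d,m)\le(n+1)2^{m-1}$, and for $m\ge\gamma$,*
$$D(n,d,m)\le2(n+1)(2m/\gamma)^\gamma .$$
*In particular, $D(n,d,m)\le4(n+1)m^\gamma$ for all $m$. A tree meeting these bounds can be constructed in time polynomial in $n$ and $m$ per node.*

Figure 1: Procedure **most conflicts** (orthogonal DNF $\Phi$)

```
if Φ has no terms, return a 0-leaf
if Φ has one term, test its literals one by one and return
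for each variable x_i
    A_i = number of terms containing x_i
    B_i = number of terms containing the complement of x_i
branch on a variable x_i with the largest product A_i B_i
apply the procedure to the projections of Φ on x_i = 0 and on x_i = 1
```

**Proof.** We use the procedure in Figure 1. Two terms that survive a projection do not conflict in the variable just fixed, so all the DNFs encountered are $d$-separated.

Consider a call with $\ell\ge2$ terms. Counting conflicts gives $\sum_iA_iB_i\ge d\binom\ell2$. The numbers $A,B$ of the chosen variable therefore satisfy
$$AB\ge s^2(\ell-1)^2,\qquad 1\le A,B\le\ell-1. \tag{2}$$
The two children have $\ell-A$ and $\ell-B$ terms.

Let $L$ be the number of one-term calls in the subtree of a call with $\ell$ terms. Each of these contributes at most $n+1$ leaves. By induction, $L\le2^{\ell-1}$, which gives the first bound.

Let $h=\lceil\gamma\rceil\le2\gamma$. We prove by induction that, for $\ell>h$,
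$$L\le F(\ell):=2^h\Big(\frac{\ell-1}h\Big)^\gamma .$$

- If both children have at most $h$ terms, then $L\le2^h\le F(\ell)$.
- If exactly one child has more than $h$ terms, then $\ell-2\ge h$ and $L\le F(\ell-1)+2^{h-1}$. By the mean value theorem, $F(\ell)-F(\ell-1)\ge2^h\gamma/h\ge2^{h-1}$.
- If both children have more than $h$ terms, put $a=A/(\ell-1)$ and $b=B/(\ell-1)$. By (2) and Lemma 3.1,
$$L\le F(\ell)\big((1-a)^\gamma+(1-b)^\gamma\big)\le F(\ell).$$

For $m\ge\gamma$, both $2^{h-1}$ and $F(m)$ are at most $2(2m/\gamma)^\gamma$. This gives the second bound. The last bound follows because $(2/\gamma)^\gamma\le2$, and because $2^{m-1}\le m^\gamma$ when $m<\gamma$. □

# 4 The Exact Exponent

Lemma 3.1 is tight when each variable occurs with each sign in a fraction $s$ of the terms. Random terms keep approximately this balance under projections.

**Theorem 4.1** *Fix $\varepsilon>0$. Let $n\to\infty$, and let $d$ and $m$ satisfy*
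$$d\le(\tfrac12-\varepsilon)n,\qquad\log m=o(d),\qquad\frac{\log(m/r)}{\log\log n}\to\infty .$$
*Then*
$$(m/r)^{(1-o(1))\gamma}\le N(n,d,m)\le D(n,d,m)\le n\,(m/r)^{(1+o(1))\gamma}.$$

**Proof.** Put $M=m/r$. Both $M$ and $d$ tend to infinity. The upper bound follows from Theorem 3.2, since $2m/\gamma\le3M$ by (1).

Fix $0<\eta<\varepsilon$ and let $p=(1+\eta)s$. Since $s\le(1-\varepsilon)/2$, we have $p\le1/2$. Form a random term $R$ as follows: independently for each $i$, include $x_i$ with probability $p$, include $\bar x_i$ with probability $p$, and otherwise include neither. Let $\Phi$ consist of $m$ independent copies of $R$.

The number of conflicts between two copies is binomial with mean $2p^2n=(1+\eta)^2d$. By Chernoff's bound, it is less than $d$ with probability at most $e^{-c_\eta d}$ for some $c_\eta>0$. As $\log m=o(d)$, the DNF $\Phi$ is $d$-separated with probability $1-o(1)$.

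Let $\gamma'=-1/\log(1-p)$. The derivative of $-\ln(1-x)$ lies in $[1,2]$ on $[0,1/2]$, so $\gamma/(1+2\eta)\le\gamma'\le\gamma$. Put $t=\lfloor(1-\eta)\gamma'\log M\rfloor$. A term of degree at most $t$ is compatible with $R$ with probability at least $(1-p)^t\ge M^{\eta-1}$. By Lemma 2.5 and (1), the complement of $\Phi$ has an implicant of degree at most $t$ with probability at most
$$\exp\big(2r\log M\,\ln(2n+1)-rM^\eta\big).$$
This tends to zero, because $M$ grows faster than any power of $\log n$.

Fix a $d$-separated $\Phi$ whose complement has no such implicant. Negate one literal in each term of $\Phi$. Since $d\ge3$, the new terms conflict with one another and with all the old ones. Hence at least $2^{n-1}$ points are false. An implicant of the complement covers at most $2^{n-t-1}$ points, so $N(n,d,m)\ge2^t$. As $\eta$ is arbitrarily small, the lower bound follows. □

**Corollary 4.2** *Fix $0<\delta<1/2$, and let $d=\lceil\delta n\rceil$. The smallest $\theta$ for which a bound $N(n,d,m)\le n^{O(1)}m^\theta$ holds for all $n$ and $m$ is*
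$$\gamma(\delta)=\frac{-1}{\log\big(1-\sqrt{\delta/2}\big)} .$$
*The same is true for $D$.*

**Proof.** Here $\gamma\le\gamma(\delta)$ and $\gamma\to\gamma(\delta)$. Use Theorem 3.2, and Theorem 4.1 with $m=\lfloor2^{\sqrt n}\rfloor$. □

**Example 4.3** For $k+1=\lceil n/8\rceil$, the exponent is $1/\log(4/3)=2.409\ldots$

# 5 Convex Functions with Large Complements

For $d=1$, two of the random terms of Section 4 are compatible with constant probability. We need a distribution that is about as hard to falsify, but in which two terms are compatible with probability only $2^{-\Omega(\sqrt n)}$. It is built from the permutations in the next lemma, whose proof is a variant of the standard counting argument for expanders (see [6]).

Let $\alpha=2^{-40}$, let $g$ be a sufficiently large integer, and put $J=\lfloor\alpha g/2\rfloor$. For permutations $\pi_1,\dots,\pi_J$ of $[g]$, write
$$S_j(v)=\{\pi_1(v),\dots,\pi_j(v)\},\qquad S_0(v)=\emptyset .$$

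**Lemma 5.1** *The permutations can be chosen so that, for every $P\subseteq[g]$ with $|P|\le\alpha g/8$, at most $4|P|$ pairs $(v,j)$ with $8\le j\le J$ satisfy*
$$|S_j(v)\setminus P|\le j/2. \tag{3}$$
*In particular, $|S_J(v)|>J/2$ for all $v$.*

**Proof.** Call a vector $(j_v)_{v\in[g]}$ *admissible* if each $j_v$ lies in $\{0\}\cup\{8,\dots,J\}$ and the sum $\Lambda=\sum_vj_v$ satisfies $0<\Lambda\le\alpha g$. We first find permutations such that every admissible vector satisfies
$$\Big|\bigcup_vS_{j_v}(v)\Big|\ge\frac{3\Lambda}4. \tag{4}$$

Choose the permutations independently and uniformly. For a fixed admissible vector, reveal the $\Lambda$ values $\pi_i(v)$ with $i\le j_v$ one at a time. Given the earlier values, the next one repeats one of them with probability at most $\Lambda/(g-\Lambda)\le2\Lambda/g$. Failure of (4) requires more than $\Lambda/4$ repetitions, so it has probability at most $2^\Lambda(2\Lambda/g)^{\Lambda/4}$.

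An admissible vector with sum $\Lambda$ has at most $\Lambda/8$ nonzero entries. There are at most $(8eg/\Lambda)^{\Lambda/8}$ choices for their positions, and at most $2^\Lambda$ for their values. The total failure probability is thus at most
$$\sum_{1\le\Lambda\le\alpha g}\Big(4\,(32e\Lambda/g)^{1/8}\Big)^\Lambda\le\sum_{\Lambda\ge1}4^{-\Lambda}<1 .$$

Fix permutations satisfying (4), and suppose that more than $4|P|$ pairs satisfy (3). For each $v$ occurring in such a pair, let $j_v$ be the largest corresponding $j$. These numbers have sum greater than $4|P|$. Keep them one at a time until their sum $\Lambda$ first exceeds $4|P|$, and set all the other entries to zero. Then $\Lambda\le4|P|+J\le\alpha g$, so the vector is admissible. By (3), the union in (4) has size at most $|P|+\Lambda/2<3\Lambda/4$, a contradiction.

The last assertion is the case $P=\emptyset$. □

Arrange $2g^2$ variables in a $g\times g$ array of *cells*, with two variables in each cell. The cell $(u,w)$ lies in row $u$. Call the values $00$ and $11$ of a cell *even*, and the values $01$ and $10$ *odd*. Let $H$ be the set of points in which every cell is even.

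**Proposition 5.2** *There are absolute constants $c,K>0$ such that, for every sufficiently large $g$, there is a random term $R$ in these variables with the following properties.*

1. *Two independent copies of $R$ are compatible with probability at most $2^{-cg}$.*
2. *$R$ covers a point of $H$ with probability at most $2^{-cg}$.*
3. *Every term $C$ of degree $t$ that covers a point of $H$ is compatible with $R$ with probability at least $2^{-Kt/g}$.*

**Proof.** Fix permutations as in Lemma 5.1. We describe a random term $R_0$ by the values that it prescribes to cells.

- Choose a *home row* $u$ uniformly. Give each of its cells one of the four values, independently and uniformly.
- For every $v\ne u$ and $0\le j<J$, mark the cell $(v,\pi_{j+1}(u))$ as *visited* if all the home cells $(u,w)$ with $w\in S_j(v)$ are even.
- Give each visited cell one of the two even values, independently and uniformly. Leave the remaining cells free.

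Let $R$ be the empty term with probability $2^{-g}$, and $R_0$ otherwise.

*Property 1.* Let $R_0$ and $R_0'$ be independent, and condition on their home rows $u$ and $v$. If $u=v$, they are compatible with probability at most $4^{-g}$.

Suppose $u\ne v$. Since $|S_J(v)|>J/2$, with probability at least $1-2^{-J/2}$ there is an index $i\le J$ such that $(u,\pi_i(v))$ is odd in $R_0$ or $(v,\pi_i(u))$ is odd in $R_0'$. Take the least such $i$. By minimality, $R_0$ visits $(v,\pi_i(u))$ and $R_0'$ visits $(u,\pi_i(v))$. One of these two cells is then odd in one term and even in the other, which is a conflict.

Two copies of $R$ are therefore compatible with probability at most $2\cdot2^{-g}+2^{-J/2}$. This is at most $2^{-cg}$ for $c=\alpha/8$ and large $g$.

*Property 2.* If $R$ covers a point of $H$, then $R$ is empty or its whole home row is even. This has probability at most $2\cdot2^{-g}\le2^{-cg}$.

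*Property 3.* Let $K=16/\alpha$. If $t>\alpha g^2/16$, the empty term alone supplies probability $2^{-g}\ge2^{-Kt/g}$. Assume now that $t\le\alpha g^2/16$. Since the empty term is compatible with $C$, it suffices to prove the bound for $R_0$.

Fix $\boldsymbol x\in H$ covered by $C$. Call a cell *pinned* if $C$ involves one of its variables, and let $P_u$ be the set of $w$ for which $(u,w)$ is pinned. Then $\sum_u|P_u|\le t$. The term $R_0$ is compatible with $C$ whenever all the values that it prescribes to pinned cells agree with $\boldsymbol x$.

Call a row $u$ *light* if $|P_u|\le\alpha g/8$. The number $g'$ of light rows satisfies $g'/g\ge1-8t/(\alpha g^2)\ge1/2$. Since $1-z\ge4^{-z}$ on $[0,1/2]$, for $g\ge16/\alpha$ we also have
$$g'/g\ge2^{-t/g}. \tag{5}$$

Suppose that the home row is a given light row $u$. Its pinned cells agree with $\boldsymbol x$ with probability $4^{-|P_u|}$. Condition on this event. Let $Y$ be the number of visited pinned cells, and let $y_u$ be its conditional expectation. These cells all agree with $\boldsymbol x$ with conditional probability $\mathbb E\,2^{-Y}$, which is at least $2^{-y_u}$ by Jensen's inequality.

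Under the conditioning, the pinned home cells are even, while the other home cells remain independent and uniform. So the pair $(v,j)$ causes a visit with probability $2^{-|S_j(v)\setminus P_u|}$. By Lemma 5.1, this is at most $2^{4-j/2}$ for all but at most $4|P_u|$ pairs; for $j<8$ the bound is trivial. Consequently
$$y_u\le4|P_u|+\sum_{j=0}^{J-1}2^{4-j/2}\,\big|\{v:\pi_{j+1}(u)\in P_v\}\big| .$$
Since $\pi_{j+1}$ is a permutation,
$$\sum_u\big|\{v:\pi_{j+1}(u)\in P_v\}\big|=\sum_v|P_v|\le t .$$
Also $\sum_{j\ge0}2^{4-j/2}<55$. It follows that
$$\sum_{u\text{ light}}\big(2|P_u|+y_u\big)\le61t .$$
By Jensen's inequality and (5), the probability that $R_0$ is compatible with $C$ is at least
$$\frac1g\sum_{u\text{ light}}2^{-2|P_u|-y_u}\ \ge\ \frac{g'}g\,2^{-61t/g'}\ \ge\ 2^{-123t/g}\ \ge\ 2^{-Kt/g}.\qquad\square$$

**Theorem 5.3** *There is an absolute constant $r_0$ such that, if $r\ge r_0$ and $m\ge r\log^3r$, then*
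$$\log N(n,d,m)=\Omega\big(\min\{n,\ r\log(1+m/r)\}\big).$$

**Proof.** Take $c$ and $K$ from Proposition 5.2, and set
$$g=\lfloor r/3\rfloor,\qquad m_0=\min\{m,\lfloor2^{cgd/4}\rfloor\},\qquad M=m_0/g,$$
$$d_0=\min\{d,\lceil\log M\rceil\},\qquad n_0=4g^2d_0,\qquad t=\Big\lfloor\frac{g\log M}{2K}\Big\rfloor .$$
For large $r_0$ we have $M\ge\log^3g$ and
$$m_0\le2^{cgd_0/4}. \tag{6}$$
Indeed, (6) holds by definition if $d_0=d$. Otherwise, $\log m_0=\log g+\log M\le(1+\log g)d_0$.

Divide $n_0$ variables into $2d_0$ arrays of the above kind. Let $R^*$ be the conjunction of independent copies of $R$, one on each array. Let $H^*$ be the set of points that are even in every cell of every array. Let $\Phi$ consist of $m_0$ independent copies of $R^*$. We show that each of the following three events has probability less than $1/4$ when $r_0$ is large.

*(a) $\Phi$ is not $d_0$-separated.* Two terms with fewer than $d_0$ conflicts are compatible on at least $d_0$ of the arrays. By Property 1 and (6), this happens for some pair with probability at most
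$$m_0^2\,4^{d_0}2^{-cgd_0}\le\big(4\cdot2^{-cg/2}\big)^{d_0}.$$

*(b) $\Phi$ has a true point in $H^*$.* By Property 2 and (6), this has probability at most $m_02^{-2cgd_0}\le2^{-cg}$.

*(c) Some implicant of the complement of $\Phi$ has degree at most $t$ and covers a point of $H^*$.* Apply Property 3 to each array separately. It shows that any term of degree at most $t$ covering a point of $H^*$ is compatible with $R^*$ with probability at least $2^{-Kt/g}\ge M^{-1/2}$. By Lemma 2.5, event (c) has probability at most
$$\exp\big(t\ln(2n_0+1)-g\sqrt M\big).$$
Here $\ln(2n_0+1)=O(\log g+\log\log M)=O(M^{1/3})$ and $t=O(g\log M)$. The exponent is therefore at most $-g\sqrt M/2$ for large $g$.

Fix a $\Phi$ for which none of these events occurs. A DNF of its complement must cover $H^*$. Each of its terms that meets $H^*$ involves more than $t/2$ cells, and so covers at most a fraction $2^{-t/2}$ of $H^*$. Hence $N(n_0,d_0,m_0)\ge2^{t/2}$.

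For $q=\lceil d/d_0\rceil$ we have $d\le qd_0\le2d$ and $qn_0\le8g^2d\le n$. Lemma 2.3 now gives
$$\log N(n,d,m)\ge t/2=\Omega(g\log M).$$
If $m_0=m$, then $M\ge3m/r\ge1+m/r$. Otherwise $\log M=\Omega(gd)$, and so $g\log M=\Omega(n)$. □

**Theorem 5.4** *Let $m$ be feasible, and put*
$$E=\log n+\min\{n,\ r\log(1+m/r)\}.$$
*If $m\le r$ or $m\ge r\log^3r$, then both $\log N(n,d,m)$ and $\log D(n,d,m)$ are $\Theta(E)$. For the remaining values of $m$, both are $O(E)$ and $\Omega(E/\log\log2r)$.*

**Proof.** Theorem 3.2, together with (1) and $D\le2^n$, gives $\log D=O(E)$. It remains to bound $N$ from below. By Lemma 2.4(1), we always have $\log N\ge\log n$.

If $r<r_0$, then $E=O(\log n+\log m)$. The first two parts of Lemma 2.4 give $N^3\ge2nN\ge m$, so $\log N=\Omega(E)$.

Let $r\ge r_0$. For $m\le r$ we have $E=O(\log n+m)$, and Lemma 2.4(3) applies. For $m\ge r\log^3r$, Theorem 5.3 applies. For intermediate $m$, Lemma 2.4(3) with $\lfloor r\rfloor$ terms gives $\log N=\Omega(\log n+r)$, while $E=O(\log n+r\log\log r)$. □

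**Corollary 5.5** *Fix $d\ge1$ and $a>1/2$, and let $m=\lfloor n^a\rfloor$. Then both $N(n,d,m)$ and $D(n,d,m)$ are $n^{\Theta(\sqrt n)}$. This covers orthogonal DNFs, and $k$-convex functions for every fixed $k$.*

**Proof.** Here $r=\Theta(\sqrt n)$ and $\log(1+m/r)=\Theta(\log n)$. Apply Theorems 3.2 and 5.3. □

**Corollary 5.6** *Let $2\le k(n)<n$. The complements of all $k(n)$-convex functions have DNFs of size bounded by one polynomial in $n$ and in the number of prime implicants if and only if $k(n)=\Omega(n)$.*

**Proof.** Take $d=k+1$. If $k=\Omega(n)$, then $\gamma$ is bounded, and Theorem 3.2 applies. Otherwise $r\to\infty$ along a subsequence. Since $r\le\sqrt n$, Theorem 5.3 with $m=n$ gives $N(n,d,n)\ge n^{\Omega(r)}$ along this subsequence. □

# 6 Concluding Remarks

The procedure of [4] for finding all false points branches on the variables in a fixed order. Branching on a variable with the most conflicts instead reduces the tree to $O(n)\,m^{O(\sqrt{n/d})}$ leaves. Outside the window in Theorem 5.4, no method that outputs subcubes, even overlapping ones, can improve the logarithm of this rule's worst-case output size by more than a constant factor. In the setting of Corollary 4.2, the exponent of $m$ cannot be improved at all.

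The lower bounds also apply to the unclassified points of partially defined convex theories. If the positive data form a $k$-convex function and there are no negative data, then the minimum theory leaves exactly the complement of that function unclassified.

Two questions are not settled here. The first is the order of $\log N$ for $r<m<r\log^3r$. The second is the leading constant in the exponent when $\log m$ is not $o(d)$, and in particular for orthogonal DNFs.
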